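\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Net}{\mathrm{Net}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}

\title{Proper Agnostic Learning of Functions of Halfspaces\\ with the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

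\begin{document}
\maketitle

\begin{abstract}
We consider proper agnostic learning of Boolean functions of $K$ halfspaces in $\R^d$ under the Gaussian distribution. The learner must return such a function with error within $\eps$ of the best one. The fastest previous algorithm, due to Tikhonov and Vasilyan, takes time $d^{O(K^2\log(1/\eps)/\eps^2)}+(K/\eps)^{O(K^3/\eps^{2.5})}$.

We give a proper learner with run-time $d^{O(K^2/\eps^2)}$ for all $d\ge2$, $K$ and $\eps$. There is no additive term, and the exponent matches the statistical query lower bound up to a constant factor.

The learner also needs a weaker assumption: the second moments of low-degree polynomials should be at most a constant times their Gaussian values. This can be checked from the data. In the same run-time we therefore obtain a proper tester-learner with error $\OPT+\eps$, and a proper learner with error $\OPT+2\eta+\eps$ when an adversary replaces an $\eta$ fraction of the examples.
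\end{abstract}

\section{Introduction}

This paper concerns the run-time of \emph{proper agnostic learning}, in which the learner has to return a member of the class it competes with.

\begin{definition}[Proper agnostic learning]
Let $D$ be a distribution on $\R^d\times\{\pm1\}$ and let $\err_D(h):=\Pr_{(x,y)\sim D}[h(x)\ne y]$. A proper agnostic learner for a class $\mathcal F$ receives independent samples from $D$ and, with probability at least $1-\delta$, outputs $h\in\mathcal F$ with $\err_D(h)\le\inf_{f\in\mathcal F}\err_D(f)+\eps$.
\end{definition}

For arbitrary $D$ the problem is NP-hard already for one halfspace \cite{GR06,FGKP06}, so it is customary to assume that $x$ has the standard Gaussian distribution $\gamma$. We study the class $\cC_K$ of all Boolean functions of $K$ halfspaces, and write $\OPT_K$ for its optimal error. Building on the single-halfspace algorithm of \cite{DKKTZ21}, Tikhonov and Vasilyan \cite{TV26} gave a proper learner for $\cC_K$ with run-time
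\[
d^{O(K^2\log(1/\eps)/\eps^2)}+(K/\eps)^{O(K^3/\eps^{2.5})}.
\]
The first term pays for fitting a polynomial. The second pays for turning that polynomial into a proper hypothesis, and it dominates unless $d$ is at least exponential in $K/\sqrt\eps$.

We remove the second term and the logarithm in the first. We also replace the Gaussian assumption by a condition that the learner can test. Table~\ref{tab} lists the resulting bounds.

\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Problem}&\textbf{This work (proper)}&\textbf{Earlier work}\\
\midrule
Functions of $K$ halfspaces&$d^{O(K^2/\eps^2)}$&$d^{O(K^2\log(1/\eps)/\eps^2)}+(K/\eps)^{O(K^3/\eps^{2.5})}$ \cite{TV26}\\
The same, with a tester&$d^{O(K^2/\eps^2)}$&$d^{\widetilde O(K^5/\eps^4)}$, improper \cite{GKK23,KSV26}\\
Intersections of $K$ halfspaces&$T_\cap+(\log K/\eps)^{O(K^2/\eps^2)}$&$T_\cap+(\log K/\eps)^{O(K^2\sqrt{\log K}/\eps^{2.5})}$ \cite{TV26}\\
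\bottomrule
\end{tabular}
\caption{Run-times for error $\OPT+\eps$ with respect to the Gaussian. Here $T_\cap=d^{O(\log K\log(1/\eps)/\eps^2)}$.}
\label{tab}
\end{table}

\paragraph{Comparison with improper learners.}
Polynomial regression learns $\cC_K$ improperly in time $d^{O(K^2\log(1/\eps)/\eps^2)}$ \cite{KKMS08,KOS08,PSW26}. Our proper learner stays within this bound for every choice of parameters. (If $d$ is below the degree $k$, regression takes time $\binom{d+k}{k}^{O(1)}$, which can be less than $d^{O(k)}$. We do not match this finer estimate.)

\paragraph{Comparison with lower bounds.}
Fix $K$ and a small $\eps$, and let $d$ grow. It follows from \cite{DKPZ21} that a statistical query learner for $\cC_K$, proper or not, needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(K^2/\eps^2)}$; see Appendix~\ref{app:sq}. Our exponent agrees with this one, jointly in $K$ and $\eps$, up to an absolute constant.

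\subsection{Our Contributions}

\begin{theorem}[Proper learning with the optimal exponent]\label{thm:main}
Let $d\ge2$, $K\ge1$ and $\eps,\delta\in(0,1/2)$. There is an algorithm that, for every $D$ with $x$-marginal $\gamma$, uses $d^{O(K^2/\eps^2)}\log(1/\delta)$ samples and time and outputs $h\in\cC_K$ such that $\err_D(h)\le\OPT_K+\eps$ with probability at least $1-\delta$.
\end{theorem}

Theorem~\ref{thm:main} is the case $\Lambda=1$, $\eta=0$ of a more general result, which assumes only that
\begin{equation}\label{eq:dom}
\E_D[p(x)^2]\le\Lambda\,\E_\gamma[p(x)^2]\qquad\text{for all polynomials $p$ of degree at most $k$.}
\end{equation}
This holds if the marginal has density at most $\Lambda$ with respect to $\gamma$. It also holds, with $\Lambda=1$, if the marginal shares its moments up to degree $2k$ with $\gamma$. Such a marginal may have finite support.

\begin{theorem}[Robust and testable proper learning]\label{thm:general}
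There is an absolute constant $C$ such that the following holds. Let $d\ge2$, $K\ge1$, $\Lambda\ge1$, $\eps,\delta\in(0,1/2)$ and $k=\lceil C\Lambda^2K^2/\eps^2\rceil$. Algorithm~\ref{alg} uses $d^{O(k)}\log(1/\delta)$ samples and time. It outputs $h\in\cC_K$ and either accepts or rejects. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $D$ satisfies \eqref{eq:dom} and an adversary who sees the sample replaces at most an $\eta$ fraction of the labeled examples, then $\err_D(h)\le\OPT_K+2\eta+\eps$.
\item[(b)] If $D$ satisfies \eqref{eq:dom} and the sample is uncorrupted, the algorithm accepts.
\item[(c)] If $D$ is arbitrary and the sample is uncorrupted, the algorithm rejects or $\err_D(h)\le\OPT_K+\eps$.
\end{enumerate}
\end{theorem}

Part (a) is learning with nasty noise \cite{BEK02}. Parts (b) and (c) say that the algorithm is a tester-learner in the sense of \cite{RV23}. Intersections of halfspaces are treated in Section~\ref{sec:int}.

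\subsection{Algorithm overview}

The learners of \cite{DKKTZ21,TV26} fit a polynomial $P$, take the large eigenspace of $\E[\nabla P\nabla P^\top]$, and search a fine net in that subspace. They are correct because averaging the best classifier over the remaining directions loses little correlation with the labels. We keep this averaging argument. The difficulty is the net: placing $K$ normals in $r$ dimensions costs $(K/\eps)^{O(Kr)}$, and the subspace of \cite{TV26} has $r=O(K^2/\eps^{2.5})$.

We replace the single subspace by a \emph{list} of subspaces, each of dimension at most $K$. The list is produced by a branching process whose state is a $d\times K$ matrix $X$ with column span $V$. Let the columns of $W$ be the unknown optimal normals. In the analysis, $X$ approximates $WA$ for an invertible matrix $A$ that the algorithm never computes. As $A$ grows, an approximation of constant accuracy to $WA$ determines $W$ more and more precisely. Each branching step therefore needs only a net of constant accuracy.

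At each state we form an influence matrix $M_V$ on $V^\perp$, normalized so that its trace is at most $1$ whatever the degree of $P$. Suppose that the residual $WA-X$ is well scaled and that averaging over $V^\perp$ loses much more than $\eps$. Then, for some $r$, the top $r$ eigenvectors of $M_V$ carry $\Omega(\eps^2r)$ of the squared residual. Guessing this part takes $O(Kr)$ bits and lowers a log-determinant potential by $\Omega(\eps^2r)$. The potential can fall by only $O(K\log(K/\eps))$, so $O(K^2\log(K/\eps)/\eps^2)$ bits are guessed in all. This fits in time $d^{O(K^2/\eps^2)}$ when $d\gtrsim K/\eps$. For smaller $d$, exhaustive search in $\R^d$ is fast enough.

\begin{algorithm}[h]
\caption{Proper Learner for Boolean Functions of Halfspaces}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $K,\Lambda,\eps,\delta$ and labeled examples
\State Set $\eps_0\gets\eps/7$, $\tau\gets\eps_0/(4C_1\Lambda)$, $k\gets\lceil K^2/\tau^2\rceil$ \Comment{$C_1$ is from Theorem~\ref{thm:erm}}
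\State Filter $N=d^{O(k)}\log(1/\delta)$ examples as in Section~\ref{sec:filter}, obtaining a weighted sample $\mu$
\State Set $\nu\gets\mu/(4\Lambda)$
\State Compute $P\gets\sum_{|\alpha|\le k}\nu[yH_\alpha]\,H_\alpha$ \Comment{$H_\alpha$ are the Hermite polynomials}
\State If $d\le\sqrt k$, let $\cV\gets\{\R^d\}$; otherwise let $\cV$ be the list of Theorem~\ref{thm:list} with $\rho=1/k$
\State For each $V\in\cV$ and each $K$-tuple from the cover $\cH_V$, label every cell by $\nu$-weighted majority
\State Let $h$ be the resulting function with the least error under $\nu$
\State \Return $h$; accept if $\mu$ has total weight at least $1-4\eps_0$, and reject otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Extension beyond Gaussian marginals}

The branching process sees only the polynomial $P$, so it always works in Gaussian space. To connect it with the data, we need one polynomial of bounded Gaussian norm that approximates a given $f\in\cC_K$ under all measures satisfying \eqref{eq:dom}. We get it by applying the FT-mollification of \cite{DKN10} adaptively. A randomized procedure looks at $x$ through noise of decreasing width, and at each width it inspects only the halfspaces whose sign is still in doubt. Few halfspaces survive to the narrow widths. As a result, the expected output of the procedure is smooth enough to be approximated in degree $O(K^2/\eps^2)$.

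\subsection{Related Work}

\paragraph{Proper learning.}
The closest works are \cite{DKKTZ21,TV26}. From them we take influence matrices and averaging, and from \cite{TV26} also the cellwise choice of the Boolean map. The private proper halfspace learner of \cite{RSS26} searches a cover of size $\exp(\widetilde O(\eps^{-4}))$. A proper tester-learner for one halfspace that uses membership queries appears in \cite{BDF26}.

\paragraph{Testable and robust learning.}
Improper tester-learners follow from sandwiching polynomials \cite{GKK23}. Their degree is $\widetilde O(K^5/\eps^4)$ for $\cC_K$ \cite{KSV26} and $\widetilde O(K^2/\eps^2)$ for degree-$K$ polynomial threshold functions \cite{NOI27}. Improper learners with error $(1+c)\OPT+\eps$ under marginals that are smooth relative to $\gamma$ are given in \cite{DIKM26}. Our preprocessing is the known spectral filter for polynomials \cite{DKS18,GSSV24}. Randomized hypotheses, which are not proper, can improve on the term $2\eta$ \cite{Bla26,KSTV26}.

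\paragraph{Optimization.}
The matrix $M_V$ is a sum of Gram matrices of flattened Hermite tensors. Flattenings are a standard means of optimizing polynomials up to an error proportional to the Frobenius norm; see \cite{BKS14,BBK25}. Rescaling against a log-determinant potential is an idea from the ellipsoid method.

\section{Notation}

We write $\ip{f}{g}_\gamma$ and $\|f\|_\gamma$ for the inner product and norm of $L_2(\gamma)$. The space $\cP_k$ of polynomials of degree at most $k$ has the orthonormal Hermite basis $\Phi=(H_\alpha)_{|\alpha|\le k}$, and $\partial_iH_\alpha=\sqrt{\alpha_i}H_{\alpha-e_i}$.

For a subspace $V$, let $\Pi_V$ be the orthogonal projection onto $V$ and let $x_V=\Pi_Vx$. The \emph{average} of a function $f$ is
\[
f_V(x):=\E_{z\sim\gamma}[f(x_V+z_{V^\perp})].
\]
The map $f\mapsto f_V$ preserves $\cP_k$ and is the orthogonal projection of $L_2(\gamma)$ onto the functions of $x_V$.

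A halfspace is a function $\sign(\ip wx+t)$, where $\sign(0)=1$ and $w=0$ is allowed. The class $\cC_K$ consists of all $B(h_1,\dots,h_K)$ with halfspaces $h_i$ and $B:\{\pm1\}^K\to\{\pm1\}$. In $\cC_{K,V}$ all normals lie in $V$. Constant halfspaces can be absorbed into $B$, so every $f\in\cC_K$ has a representation with unit normals.

For a finite measure $\nu$, we write $\nu[g]$ for $\int g\,d\nu$, and likewise for the measure of an event. A \emph{weighted sample} is a finitely supported measure on $\R^d\times\{\pm1\}$. For it, $\err_\nu(h):=\nu[h(x)\ne y]=(\nu[1]-\nu[yh])/2$.

For a Euclidean space $E$, let $\Net(E)$ be a set of $2^{O(\dim E)}$ unit vectors that comes within $1/16$ of every unit vector. One is obtained in time $2^{O(\dim E)}$ by normalizing the nonzero points of a grid of side $c/\sqrt{\dim E}$ in the ball of radius $2$, for a small constant $c$. Run-times count arithmetic operations on reals, and the eigendecomposition of a symmetric matrix is charged polynomial time. All hidden constants are absolute, and $d\ge2$ throughout.

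\section{Proper Learning of Boolean Functions of Halfspaces}

\begin{definition}[Dominated measure]
A measure $\nu$ on $\R^d$, or on $\R^d\times\{\pm1\}$, is \emph{$k$-dominated} if $\nu[p(x)^2]\le\|p\|_\gamma^2$ for all $p\in\cP_k$. In particular, $\nu[1]\le1$.
\end{definition}

We use two facts about such measures. Both are proved in Appendix~\ref{app:ft}.

\begin{theorem}[Approximation under dominated measures]\label{thm:approx}
Let $k\ge K$ and $f\in\cC_{K,U}$. There is $S\in\cP_k$, depending only on $x_U$, such that $\|S\|_\gamma\le2$ and, for every $k$-dominated $\nu$ and every subspace $V$,
\[
\nu[|f-S|]=O(K/\sqrt k),\qquad \nu[|f_V-S_V|]=O(K/\sqrt k).
\]
\end{theorem}

\begin{lemma}[Perturbation and covering]\label{lem:cover}
Let $k\ge2$ and let $\nu$ be $k$-dominated.
\begin{enumerate}
\item[(a)] If $\|w\|=1$, $\|w-w'\|\le1/k$ and $|t-t'|\le1/k$, then $\sign(\ip wx+t)$ and $\sign(\ip{w'}x+t')$ differ on a set of $\nu$-measure $O(1/\sqrt k)$.
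\item[(b)] If $\dim V\le k$, there is an explicit set $\cH_V$ of $k^{O(1+\dim V)}$ halfspaces such that each halfspace with normal in $V$ differs from some member of $\cH_V$ on a set of $\nu$-measure $O(1/\sqrt k)$.
\end{enumerate}
\end{lemma}

\subsection{Reducing to a List of Low-Dimensional Search Spaces}

The next theorem is the main step. The length of its list depends on neither the dimension nor the degree.

\begin{theorem}[A short list of subspaces]\label{thm:list}
Let $P\in\cP_k$ satisfy $\|P\|_\gamma\le1$, and let $\tau\in(0,1/8]$ and $\rho\in(0,1/2]$. In time $d^{O(k)}(1/\rho)^{O(K^2/\tau^2)}$ one can compute a list $\cV$ of $(1/\rho)^{O(K^2/\tau^2)}$ subspaces of dimension at most $K$ with the following property. For all unit vectors $w_1,\dots,w_K$ there are $V\in\cV$ and a subspace $U\supseteq V$ such that
\[
\max_i\|w_i-\Pi_Uw_i\|\le\rho\qquad\text{and}\qquad\|P_U-P_V\|_\gamma\le15\tau .
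\]
\end{theorem}

We first define the influence matrix. Given $V$, expand $P=\sum_\alpha c_\alpha H_\alpha$ in coordinates formed by orthonormal bases of $V$ and $V^\perp$. Let $n(\alpha)$ be the total degree of $\alpha$ in the coordinates of $V^\perp$, and let $P^{(n)}=\sum_{n(\alpha)=n}c_\alpha H_\alpha$. The span of the Hermite polynomials of a given degree is rotation invariant, so $P^{(n)}$ does not depend on the two bases. Put
\[
M_V:=\sum_{n\ge1}\frac1n\,\Pi_{V^\perp}\,\E_\gamma\big[\nabla P^{(n)}(\nabla P^{(n)})^\top\big]\,\Pi_{V^\perp}.
\]
This matrix is positive semidefinite and can be computed in time $d^{O(k)}$.

\begin{lemma}[Normalized influence]\label{lem:inf}
We have $\tr(M_V)\le\|P\|_\gamma^2$. For every subspace $Y\subseteq V^\perp$,
\[
\|P_{V+Y}-P_V\|_\gamma^2\le\tr(\Pi_YM_V).
\]
\end{lemma}

\begin{proof}
Choose the basis of $V^\perp$ to extend a basis of $Y$. For each coordinate $i$ of $V^\perp$, the formula for $\partial_iH_\alpha$ gives
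\[
(M_V)_{ii}=\sum_{\alpha:\,n(\alpha)\ge1}\frac{\alpha_i}{n(\alpha)}\,c_\alpha^2 .
\]
Summing over $i$ proves the trace bound. The polynomial $P_{V+Y}-P_V$ consists of the terms with $n(\alpha)\ge1$ that use no coordinate outside $V+Y$. For each such term, the fractions $\alpha_i/n(\alpha)$ sum to $1$ over the coordinates of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We describe a search tree, and then use a potential to find a good node in it.

\medskip\noindent\textbf{The tree.}
A node is a matrix $X\in\R^{d\times K}$, and the root is $X=0$. At a node, let $V$ be the column span of $X$. Let $\xi_1,\xi_2,\dots$ be an orthonormal eigenbasis of $M_V$ on $V^\perp$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\Xi_r$ be the matrix with columns $\xi_1,\dots,\xi_r$. The children of $X$ arise from three kinds of moves.
\begin{enumerate}
\item \emph{Rescaling}, of cost $1$: pass to $X(I+(a-1)vv^\top)$, where $a\in\{\frac12,2\}$ and $v\in\Net(\R^K)$.
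\item \emph{Correction inside $V$}, of cost $1$: pass to $X+\frac18uv^\top$, where $u\in\Net(V)$ and $v\in\Net(\R^K)$.
\item \emph{Correction outside $V$}, of cost $r$, for $1\le r\le\dim V^\perp$: pass to $X+\tau\sqrt r\,\Xi_rG$, where $G\in\Net(\R^{r\times K})$ and the net is taken in the Frobenius norm.
\end{enumerate}
The list $\cV$ consists of the column spans of all nodes that can be reached with total cost at most
\[
T:=\lceil 2K\ln(e/\rho)/\tau^2\rceil .
\]
A node has $2^{O(Kr)}$ moves of cost $r$, and there are $2^T$ sequences of positive integers with sum at most $T$. Hence there are $2^{O(KT)}=(1/\rho)^{O(K^2/\tau^2)}$ such nodes. This gives the bounds on size and time.

\medskip\noindent\textbf{The potential.}
Let $W$ have columns $w_1,\dots,w_K$. For an invertible $A\in\R^{K\times K}$, put
\[
Z:=WA-X,\qquad \Psi(X,A):=\|Z\|_F^2+\rho^2\|A\|_F^2-\ln\det(A^\top A).
\]
Then $\Psi(0,I)\le2K$. For all $s>0$ we have $\rho^2s-\ln s\ge1-2\ln(1/\rho)$. Applying this to the eigenvalues of $A^\top A$ gives $\Psi\ge-2K\ln(1/\rho)$.

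Call $(X,A)$ \emph{stable} if there is no move $X\to X'$, of any cost $r$, and no invertible $A'$ such that $\Psi(X',A')\le\Psi(X,A)-\tau^2r$. Start at $(0,I)$ and make such moves for as long as possible. By the two bounds on $\Psi$, their total cost is at most $T$. So we reach a stable pair $(X,A)$ whose subspace $V$ is in $\cV$. Fix this pair.

\medskip\noindent\textbf{Consequences of stability.}
Define a norm on $\R^K$ by $Q(v)^2:=\|Zv\|^2+\rho^2\|Av\|^2$. We claim that
\begin{align}
Q(v)&\ge1/3&&\text{for all unit vectors $v$},\label{eq:s1}\\
\|\Pi_VZ\|_{\rm op}&\le1/4,\label{eq:s2}\\
\|\Xi_r^\top Z\|_F^2&\le4\tau^2r&&\text{for }1\le r\le\dim V^\perp.\label{eq:s3}
\end{align}

For \eqref{eq:s1}, multiply both $X$ and $A$ on the right by $I+(a-1)vv^\top$. Then $Z$ is multiplied by the same matrix, and $\Psi$ changes by $(a^2-1)Q(v)^2-2\ln a$. This is below $-1/2$ if $Q(v)\ge2$ and $a=1/2$, and also if $Q(v)\le1/2$ and $a=2$. So stability forces $1/2<Q<2$ on $\Net(\R^K)$. The maximum $q$ of $Q$ on the unit sphere then satisfies $q\le2+q/16$, that is, $q\le32/15$. The minimum is at least $1/2-q/16>1/3$.

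For \eqref{eq:s2}, suppose that $\|\Pi_VZ\|_{\rm op}>1/4$. Rounding the top singular vectors to the nets gives $u,v$ with $u^\top Zv\ge\frac78\|\Pi_VZ\|_{\rm op}\ge\frac18$. With $A$ unchanged, the second move changes $\Psi$ by
\[
-\tfrac14u^\top Zv+\tfrac1{64}\le-\tfrac1{64}\le-\tau^2,
\]
which contradicts stability.

For \eqref{eq:s3}, suppose that $\|\Xi_r^\top Z\|_F>2\tau\sqrt r$. Some $G$ in the net has $\ip{\Xi_r^\top Z}{G}\ge\tau\sqrt r$. With $A$ unchanged, the third move changes $\Psi$ by
\[
-2\tau\sqrt r\,\ip{\Xi_r^\top Z}{G}+\tau^2r\le-\tau^2r,
\]
which is again a contradiction.

\medskip\noindent\textbf{The subspace $U$.}
Let $W_\perp:=\Pi_{V^\perp}W$. Let $Y\subseteq V^\perp$ be spanned by the left singular vectors of $W_\perp$ with singular value at least $\rho$, and set $U:=V+Y$. The matrix $W-\Pi_UW=(I-\Pi_Y)W_\perp$ has operator norm at most $\rho$. This proves the first assertion.

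The columns of $X$ lie in $V$, so $\Pi_{V^\perp}Z=W_\perp A$. Let $\Sigma:=W_\perp^\top W_\perp+\rho^2I$. By \eqref{eq:s1} and \eqref{eq:s2}, every unit vector $v$ satisfies
\[
\|\Sigma^{1/2}Av\|^2=Q(v)^2-\|\Pi_VZv\|^2\ge\tfrac19-\tfrac1{16}>\tfrac1{25}.
\]
Thus all singular values of the square matrix $\Sigma^{1/2}A$ are at least $1/5$, and so $AA^\top\succeq\frac1{25}\Sigma^{-1}$. Consequently,
\begin{equation}\label{eq:psd}
W_\perp AA^\top W_\perp^\top\succeq\tfrac1{25}W_\perp\Sigma^{-1}W_\perp^\top\succeq\tfrac1{50}\Pi_Y .
\end{equation}
The last step holds because a left singular vector of $W_\perp$ with singular value $s$ is an eigenvector of $W_\perp\Sigma^{-1}W_\perp^\top$ with eigenvalue $s^2/(s^2+\rho^2)$.

Next, sum by parts, setting $\lambda_r=0$ for $r>\dim V^\perp$. By \eqref{eq:s3} and Lemma~\ref{lem:inf},
\[
\tr(Z^\top M_VZ)=\sum_r(\lambda_r-\lambda_{r+1})\|\Xi_r^\top Z\|_F^2
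\le4\tau^2\sum_r(\lambda_r-\lambda_{r+1})\,r=4\tau^2\,\tr(M_V)\le4\tau^2 .
\]
The left side equals $\tr(M_VW_\perp AA^\top W_\perp^\top)$. Lemma~\ref{lem:inf} and \eqref{eq:psd} now give
\[
\|P_U-P_V\|_\gamma^2\le\tr(\Pi_YM_V)\le200\tau^2\le(15\tau)^2.\qedhere
\]
\end{proof}

\subsection{Finite Search in the Listed Subspaces}

We now minimize the error on a dominated sample. This step is deterministic and does not depend on how the sample was produced.

\begin{theorem}[Approximate risk minimization]\label{thm:erm}
There is an absolute constant $C_1\ge1$ such that the following holds. Let $\tau\in(0,1/8]$ and $k=\lceil K^2/\tau^2\rceil$, and let $\nu$ be a $k$-dominated weighted sample with $N$ points. Lines 5--8 of Algorithm~\ref{alg} take time $Nd^{O(k)}$ and produce $h\in\cC_K$ with
\[
\err_\nu(h)\le\min_{f\in\cC_K}\err_\nu(f)+C_1\tau .
\]
\end{theorem}

\begin{proof}
Let $f$ be a minimizer, written with unit normals $w_1,\dots,w_K$. We first show that there are $V\in\cV$ and $g\in\cC_{K,V}$ with
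\begin{equation}\label{eq:goal}
\nu[yg]\ge\nu[yf]-O(\tau).
\end{equation}
If $d\le\sqrt k$, take $g=f$. Assume that $d>\sqrt k$.

By construction, $\ip Pp_\gamma=\nu[yp]$ for all $p\in\cP_k$. Hence
\[
\|P\|_\gamma^2=\nu[yP]\le(\nu[1]\,\nu[P^2])^{1/2}\le\|P\|_\gamma,
\]
so $\|P\|_\gamma\le1$. Take $V\subseteq U$ from Theorem~\ref{thm:list} and put $f'(x):=f(x_U)$, which lies in $\cC_{K,U}$. Each normal moves by at most $1/k$. Lemma~\ref{lem:cover}(a) and a union bound give $\nu[|f-f'|]=O(K/\sqrt k)=O(\tau)$.

Let $S$ approximate $f'$ as in Theorem~\ref{thm:approx}. Since $S=S_U$ and averaging is self-adjoint,
\[
\nu[y(S-S_V)]=\ip{P}{S_U-S_V}_\gamma=\ip{P_U-P_V}{S}_\gamma\le30\tau .
\]
Therefore
\[
\nu[y(f-f'_V)]\le\nu[|f-f'|]+\nu[|f'-S|]+30\tau+\nu[|S_V-f'_V|]=O(\tau).
\]
The function $f'_V$ is an average over $z$ of the functions $x\mapsto f'(x_V+z_{V^\perp})$, all of which lie in $\cC_{K,V}$. One of them satisfies \eqref{eq:goal}.

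By Lemma~\ref{lem:cover}(b), we may replace the $K$ halfspaces of $g$ by members of $\cH_V$ at a further loss of $O(K/\sqrt k)=O(\tau)$. For a fixed tuple of halfspaces, the weighted majority label in each of the $2^K$ cells gives the best Boolean map. This proves the error bound.

It remains to bound the time. One tuple is processed in time $O(NKd+2^K)$. If $d>\sqrt k$, there are $k^{O(k)}$ subspaces with $k^{O(K^2)}$ tuples each, and $k^{O(k)}=d^{O(k)}$. If $2\le d\le\sqrt k$, there are $k^{O(dK)}$ tuples. Since $\sqrt k\ge8$, we have $d/\ln d\le\sqrt k/\ln\sqrt k$. Hence $dK\ln k\le2K\sqrt k\ln d\le2k\ln d$, and the number of tuples is again $d^{O(k)}$.
\end{proof}

\subsection{From Examples to a Dominated Sample}\label{sec:filter}

Let $m=\dim\cP_k\le(d+1)^k$ and $L=\Lambda m/\eps_0$. The filter in line 3 maintains a weighted sample $\mu$. Initially, an input example has weight $1/N$ if $\|\Phi(x)\|^2\le L$, and weight $0$ otherwise. While the matrix $\mu[\Phi\Phi^\top]$ has an eigenvalue above $4\Lambda$, the filter takes a corresponding unit eigenvector $c$, sets $p=\ip c\Phi$, and multiplies the weight of each example by $1-p(x)^2/L$.

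The weights stay nonnegative because $p(x)^2\le\|\Phi(x)\|^2$. Each pass removes weight more than $4\Lambda/L$, so there are at most $L$ passes. The filter thus takes time $Nd^{O(k)}$, and on every input it ends with $\mu/(4\Lambda)$ being $k$-dominated.

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:general}]
Take $C=(28C_1)^2$, so that $k$ is the degree used by Algorithm~\ref{alg}. By Theorem~\ref{thm:erm}, the run-time is $Nd^{O(k)}$, and $\err_\mu(h)\le\err_\mu(f)+\eps_0$ for all $f\in\cC_K$.

Let $\mu_0$ be the empirical distribution of the uncorrupted sample. On $n$ points, $\cC_K$ realizes at most $2^{2^K}(n+1)^{(d+1)K}$ labelings, so its VC dimension is $O(2^K+dK\log(dK))$. Thus, for any $D$, a sample of size $d^{O(k)}\log(1/\delta)$ gives $\sup_{f\in\cC_K}|\err_{\mu_0}(f)-\err_D(f)|\le\eps_0$ with probability at least $1-\delta/2$. The losses of two classifiers on one example differ by at most $1$. On this event, therefore,
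\begin{equation}\label{eq:final}
\err_D(h)\le\OPT_K+3\eps_0+\|\mu-\mu_0\|_1,
\end{equation}
where $\|\cdot\|_1$ is the total mass of the absolute value of a signed measure. Without corruption, $\|\mu-\mu_0\|_1=1-\mu[1]$, which is at most $4\eps_0$ upon acceptance. This proves (c).

Now assume \eqref{eq:dom}, that is, $\E_D[\Phi\Phi^\top]\preceq\Lambda I$. By Markov's inequality, $\Pr_D[\|\Phi\|^2>L]\le\eps_0$. Apply Hoeffding's inequality to this probability with accuracy $\eps_0$, and to each entry of $\Phi\Phi^\top\mathbf 1\{\|\Phi\|^2\le L\}$ with accuracy $1/m$. This takes $O(L^2m^2\log(m/\delta))=d^{O(k)}\log(1/\delta)$ samples and shows that, with probability at least $1-\delta/2$,
\[
\mu_0\big[\|\Phi\|^2>L\big]\le2\eps_0,\qquad
\mu_0\big[\Phi\Phi^\top\mathbf 1\{\|\Phi\|^2\le L\}\big]\preceq2\Lambda I .
\]

Call an input example \emph{good} if it is uncorrupted and $\|\Phi(x)\|^2\le L$, and \emph{bad} otherwise. The fraction $b$ of bad examples is at most $\eta+2\eps_0$. The initial truncation affects only bad examples. In each later pass, $\mu[p^2]>4\Lambda$, and the good examples contribute at most $2\Lambda$ to this sum. So the bad examples lose at least as much weight as the good ones. Let $a_{\rm good}\le a_{\rm bad}\le b$ be the total weights lost, relative to $1/N$ per example. Then
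\[
1-\mu[1]=a_{\rm good}+a_{\rm bad}\le2b,\qquad
\|\mu-\mu_0\|_1\le a_{\rm good}+(b-a_{\rm bad})+b\le2b .
\]
In the second bound, $b-a_{\rm bad}$ is the remaining bad weight, and $b$ is the weight of $\mu_0$ outside the good examples. The first bound with $\eta=0$ proves (b). The second, together with \eqref{eq:final}, proves (a), and hence Theorem~\ref{thm:main}.
\end{proof}

\section{Proper Learning of Intersections of Halfspaces}\label{sec:int}

Theorem~\ref{thm:list} does not refer to a concept class, so it also shortens the search for the class $\cC_K^\cap$ of intersections of $K$ halfspaces. We need two known estimates. Let $T_s$ be the Ornstein--Uhlenbeck operator, given by $T_sH_\alpha=s^{|\alpha|}H_\alpha$.

\begin{fact}\label{fact:naz}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] {\rm\cite{Naz03,KOS08}} For $f\in\cC_K^\cap$ and $s\in(0,1)$, we have $\E_\gamma|f-T_sf|=O(\sqrt{(1-s)\log K})$.
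\item[(b)] {\rm\cite{Naz03,CCK17}} Let $G\in\R^K$ be a centered Gaussian vector with unit variances. For $t\in\R^K$ and $a>0$,
\[
\Pr[\forall i:\ G_i\le t_i+a]-\Pr[\forall i:\ G_i\le t_i]\le a(\sqrt{2\ln K}+2).
\]
\end{enumerate}
\end{fact}

\begin{theorem}[Proper learning of intersections]
Let $K\ge2$ and $\eps,\delta\in(0,1/2)$. Under Gaussian marginals, $\cC_K^\cap$ has a proper agnostic learner with run-time
\[
\Big(d^{O(\log K\log(1/\eps)/\eps^2)}+(\log K/\eps)^{O(K^2/\eps^2)}\Big)\log(1/\delta).
\]
\end{theorem}

\begin{proof}
It suffices to obtain excess error $O(\eps)$ for $\eps\le1/8$. We smooth and truncate as in \cite{PSW26}. Let $s=1-\eps^2/\ln(2K)$ and $k=\lceil\ln(1/\eps)/(1-s)\rceil$, and let $\bar y(x)=\E[y\mid x]$. The part of $T_s\bar y$ of degree above $k$ has norm at most $s^k\le\eps$. Each variable $yH_\alpha(x)$ has variance at most $1$. Estimate its mean, for all $|\alpha|\le k$, by a median of means on $d^{O(k)}\log(1/\delta)$ samples. After projecting onto the unit ball, we get $P\in\cP_k$ with $\|P\|_\gamma\le1$ and, with probability at least $1-\delta/2$, $\|P-T_s\bar y\|_\gamma\le2\eps$. By Fact~\ref{fact:naz}(a),
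\begin{equation}\label{eq:corr}
|\E_D[yf]-\ip Pf_\gamma|=O(\eps)\qquad\text{for all }f\in\cC_K^\cap .
\end{equation}

Put $\ell=\ln(2K/\eps)$ and $\rho=\eps/\ell$. Move each unit normal and each threshold of an intersection by at most $\rho$. With probability at least $1-\eps$ under $\gamma$, all $K$ affine forms change by at most $\rho(1+\sqrt{2\ell})$. By Fact~\ref{fact:naz}(b), the function changes with probability $\eps+O(\rho\ell)=O(\eps)$. Clipping the thresholds to $[-\sqrt{2\ell},\sqrt{2\ell}]$ changes it with probability at most $\eps$. Hence the intersections with normals in a given subspace of dimension at most $K$ have an $O(\eps)$-cover of size $(1/\rho)^{O(K^2)}$, built from $\rho$-nets and the constant halfspaces.

Take the union of these covers over the list of Theorem~\ref{thm:list}, with $\tau=\eps$. For a nonconstant $f\in\cC_K^\cap$, let $V\subseteq U$ be the subspaces given for its normals, and let $f'(x)=f(x_U)$. Then $\Pr_\gamma[f\ne f']=O(\eps)$ and
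\[
\ip{P}{f'-f'_V}_\gamma=\ip{P_U-P_V}{f'}_\gamma\le15\eps .
\]
The function $f'_V$ is an average of intersections with normals in $V$. By \eqref{eq:corr}, one of them has error at most $\err_D(f)+O(\eps)$, and so does a member of the cover. We return the best member on a fresh sample, whose size is set by Hoeffding's inequality and a union bound. The time is $d^{O(k)}(1/\rho)^{O(K^2/\eps^2)}\log(1/\delta)$, which has the stated form because $ab\le a^2+b^2$.
\end{proof}

\appendix

\section{Adaptive FT-Mollification}\label{app:ft}

Call $g:\R^d\to\R$ \emph{$R$-smooth} if it is infinitely differentiable and $|\partial_v^ng|\le R^n$ everywhere, for all unit vectors $v$ and all $n\ge0$. In particular, $|g|\le1$.

\begin{lemma}[Taylor approximation]\label{lem:taylor}
Let $g$ be $R$-smooth with $R\le\sqrt k/10$, and suppose that $g$ depends only on $x_E$, where $\dim E\le k$. Its Taylor polynomial $S$ of degree $k-1$ at the origin depends only on $x_E$, and $\nu[(g-S)^2]\le4^{-k}$ for every $k$-dominated $\nu$, including $\nu=\gamma$.
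\end{lemma}

\begin{proof}
Taylor's theorem on the segment from $0$ to $x_E$ gives $|g(x)-S(x)|\le(R\|x_E\|)^k/k!$. The polynomial $\|x_E\|^{2k}$ is a sum of squares of members of $\cP_k$, so
\[
\nu\big[\|x_E\|^{2k}\big]\le\E_\gamma\|x_E\|^{2k}=\prod_{j=0}^{k-1}(\dim E+2j)\le(3k)^k .
\]
Since $k!\ge(k/e)^k$, we obtain $\nu[(g-S)^2]\le(3e^2R^2/k)^k\le4^{-k}$.
\end{proof}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $\nu$ be $k$-dominated, let $\|w\|=1$, and let $I$ be an interval of length $\theta\ge1/\sqrt k$. Then $\nu[\ip wx\in I]=O(\theta)$.
\end{lemma}

\begin{proof}
Let $R=\sqrt k/10$ and $u=\ip wx+t$ for any $t\in\R$. The function
\[
g(x)=\frac{\sin(Ru)}{Ru}=\int_0^1\cos(sRu)\,ds
\]
is $R$-smooth. Since the Gaussian density is bounded, $\|g\|_\gamma^2=O(1/R)$. With $S$ from Lemma~\ref{lem:taylor},
\[
\nu[g^2]^{1/2}\le\nu[S^2]^{1/2}+2^{-k}\le\|S\|_\gamma+2^{-k}\le\|g\|_\gamma+2^{1-k}.
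\]
Hence $\nu[g^2]=O(1/\sqrt k)$. We have $g\ge1/2$ on the strip $|u|\le1/\sqrt k$, so this strip has measure $O(1/\sqrt k)$. The set in the lemma is covered by $O(\theta\sqrt k)$ such strips.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For (a), let $u$ and $u'$ be the two affine forms. Where their signs differ, $|u|\le|u-u'|$, so $|u|\le1/\sqrt k$ or $|u-u'|>1/\sqrt k$. The first set has measure $O(1/\sqrt k)$ by Lemma~\ref{lem:anti}. The second has measure at most $k\,\nu[(u-u')^2]\le2/k$.

For (b), fix an orthonormal basis of $V$. Let $\cH_V$ consist of the halfspaces with normal in $V$ whose threshold and normal coordinates are multiples of $k^{-2}$ in $[-k,k]$. This set contains both constants. A halfspace with unit normal and $|t|\le k$ is handled by rounding and (a). If $|t|>k$, it differs from a constant on a set of measure at most $\nu[\ip wx^2]/k^2\le k^{-2}$.
\end{proof}

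We use the following version of the mollifier of \cite{DKN10}. Fix a smooth, real, even function supported in $[-\frac12,\frac12]$ with unit $L_2$ norm, and let $\psi$ be its unitary Fourier transform. Then $\psi$ is a real, even Schwartz function and $\psi^2$ is a probability density. In each subspace $E\ne\{0\}$, fix an orthonormal basis, and let $\zeta_E\in E$ have independent coordinates with density $\psi^2$. For a unit vector $w\in E$, the fourth moment of $\ip w{\zeta_E}$ is at most three times that of one coordinate. Thus, for $s>0$,
\begin{equation}\label{eq:tail}
\Pr[|\ip w{\zeta_E}|\ge s]=O(s^{-4}).
\end{equation}
The density $\kappa$ of $\sigma\zeta_E$ is $F^2$, where $F$ has unit $L_2$ norm and its Fourier transform is supported in the ball of radius $\sqrt{\dim E}/(2\sigma)$. Let $v\in E$ with $\|v\|\le1$. Plancherel's theorem gives $\|\partial_v^nF\|_{L_2}\le(\sqrt{\dim E}/(2\sigma))^n$. By the Leibniz rule and Cauchy--Schwarz,
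\begin{equation}\label{eq:kernel}
\int_E|\partial_v^n\kappa|\le\big(\sqrt{\dim E}/\sigma\big)^n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Absorb constant halfspaces into the Boolean map, which can only decrease $K$. Write $f=B(\sign(u_1),\dots,\sign(u_K))$, where $u_i=\ip{w_i}x+t_i$ and the $w_i\in U$ are unit vectors. Set
\[
\sigma=40/\sqrt k,\qquad \sigma_j=16^j\sigma,\qquad n_j=128^j,\qquad \theta_0=0,\qquad \theta_j=64^j\sigma\quad(j\ge1),
\]
and choose $J$ with $n_J\ge K$.

\medskip\noindent\textbf{The procedure.}
On input $x$, start with the set $I_J=\{1,\dots,K\}$ of undecided indices. Perform the following round for $j=J,J-1,\dots,0$.
\begin{enumerate}
\item If $|I_j|>n_j$, abort and output $0$. If $I_j$ is empty, so is $I_{j-1}$, and the round ends.
\item Let $E=\mathrm{span}\{w_i:i\in I_j\}$. Observe $o=x_E+\sigma_j\zeta_E$, using fresh noise.
\item For $i\in I_j$, compute $\tilde u_i=\ip{w_i}o+t_i=u_i+\sigma_j\ip{w_i}{\zeta_E}$. If $|\tilde u_i|\ge\theta_j$, record $b_i=\sign(\tilde u_i)$. Otherwise put $i$ in $I_{j-1}$.
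\end{enumerate}
Since $\theta_0=0$, a run that does not abort records every sign. It then outputs $B(b_1,\dots,b_K)$. Let $g(x)$ be the expected output. It depends only on the projection of $x$ onto the span of the $w_i$.

\medskip\noindent\textbf{Smoothness.}
A \emph{state} consists of the undecided set and the signs recorded so far. Let $g_{j,s}(x)$ be the expected output when round $j$ begins in state $s$. We show by induction that $g_{j,s}$ is $R_j$-smooth, where $R_j=\sum_{l=0}^j\sqrt{n_l}/\sigma_l$. After the last round ($j=-1$) the output is a constant in $\{\pm1\}$. The inductive step is immediate if the round aborts or $I_j$ is empty.

Otherwise, the next state $s'$ is determined by $s$ and $o$. So there is a finite partition $(\Omega_{s'})$ of $E$, independent of $x$, such that
\[
g_{j,s}=\sum_{s'}\pi_{s'}\,g_{j-1,s'},\qquad \pi_{s'}(x)=\int_{\Omega_{s'}}\kappa(o-x_E)\,do,
\]
where $\kappa$ is the density of $\sigma_j\zeta_E$. Since $\dim E\le n_j$, \eqref{eq:kernel} gives $\sum_{s'}|\partial_v^l\pi_{s'}|\le(\sqrt{n_j}/\sigma_j)^l$ for every unit vector $v$. By the Leibniz rule,
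\[
|\partial_v^ng_{j,s}|\le\sum_{l=0}^n\binom nl\big(\sqrt{n_j}/\sigma_j\big)^lR_{j-1}^{\,n-l}=R_j^n .
\]
Finally, $R_J\le\sigma^{-1}\sum_{l\ge0}2^{-l/2}\le4/\sigma$. Hence $g$ is $(\sqrt k/10)$-smooth.

\medskip\noindent\textbf{Accuracy.}
The difference $|f(x)-g(x)|$ is at most twice the probability that the procedure, on input $x$, aborts or records a wrong sign. Let $\nu$ be $k$-dominated and let $\beta(s)=(1+|s|)^{-4}$. Splitting the line into intervals of length $\theta$ and applying Lemma~\ref{lem:anti} gives
\begin{equation}\label{eq:beta}
\nu[\beta(u_i/\theta)]=O(\theta)\qquad\text{for all }\theta\ge\sigma .
\end{equation}
Below, we fix $x$ and apply \eqref{eq:tail} conditionally on the earlier rounds.

A wrong sign for $i$ in round $j$ requires $\sigma_j|\ip{w_i}{\zeta_E}|\ge\theta_j+|u_i|$. This has probability $O(\beta(u_i/\sigma))$ if $j=0$, and $O(256^{-j}\beta(u_i/\theta_j))$ if $j\ge1$. By \eqref{eq:beta}, its $\nu$-integral is $O(4^{-j}\sigma)$. Summing over $i$ and $j$ gives $O(K\sigma)$.

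An abort can occur only in a round $j<J$. For such $j$, the event $i\in I_j$ requires $|\tilde u_i|<\theta_{j+1}$ in round $j+1$. If $|u_i|\ge2\theta_{j+1}$, the noise must then have size at least $|u_i|/2$. Since $\sigma_{j+1}\le\theta_{j+1}$, it follows that $\Pr[i\in I_j]=O(\beta(u_i/\theta_{j+1}))$ for every $x$. By Markov's inequality and \eqref{eq:beta}, the $\nu$-integral of $\Pr[|I_j|>n_j]$ is
\[
O(K\theta_{j+1}/n_j)=O(2^{-j}K\sigma).
\]
These terms also sum to $O(K\sigma)$. Therefore $\nu[|f-g|]=O(K/\sqrt k)$.

\medskip\noindent\textbf{The polynomial.}
Apply Lemma~\ref{lem:taylor} to $g$, using $K\le k$. The resulting $S$ depends only on $x_U$ and satisfies $\|S\|_\gamma\le1+2^{-k}\le2$. For every $k$-dominated $\nu$,
\[
\nu[|f-S|]\le\nu[|f-g|]+2^{-k}=O(K/\sqrt k).
\]
For the averaged bound, define a measure $\nu'$ by $\nu'[\phi]=\nu[\phi_V]$. For fixed $z$ and $p\in\cP_k$, the function $x\mapsto p(x_V+z_{V^\perp})$ lies in $\cP_k$. Hence
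\[
\nu'[p^2]=\E_z\,\nu\big[p(x_V+z_{V^\perp})^2\big]\le\E_z\,\E_{x\sim\gamma}\big[p(x_V+z_{V^\perp})^2\big]=\|p\|_\gamma^2 .
\]
So $\nu'$ is $k$-dominated, and $\nu[|f_V-S_V|]\le\nu'[|f-S|]=O(K/\sqrt k)$.
\end{proof}

\section{The Statistical Query Lower Bound}\label{app:sq}

The lower bound quoted in the introduction is not new. It is stated in \cite{DKPZ21} for polynomial threshold functions of degree $K$, and we check here that it applies to $\cC_K$.

The general theorem of \cite{DKPZ21} gives the following. Let $\eps\ge d^{-c}$ for a small absolute constant $c$. Let $f:\R\to\{\pm1\}$, and let $n$ be the least degree of a polynomial $p$ with $\E_\gamma|f-p|<2\eps$. Suppose that a class contains $f(\ip wx)$ for every unit vector $w$. Then a statistical query algorithm that learns this class to error $\OPT+\eps$ under $\gamma$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(n)}$.

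If $f$ has $K$ jumps, then $f(\ip wx)$ is a function of $K$ parallel halfspaces. So the next lemma suffices.

\begin{lemma}
For $K\ge1$ and $\eps\le1/250$, there is $f:\R\to\{\pm1\}$ with $K$ jumps such that $\E_\gamma|f-p|\ge3\eps$ for every polynomial $p$ of degree at most $K^2/(2000\eps^2)$.
\end{lemma}

\begin{proof}
Let $R=K/(10\eps)\ge25$. For $0\le j<K$, let $x_j=j\pi/R$, which lies in $[0,1]$. Put
\[
f(x)=-1+2\sum_{j}(-1)^j\mathbf 1\{x\ge x_j\},\qquad g(x)=\sin(Rx).
\]
The Gaussian density $\varphi$ satisfies $\varphi\ge0.24$ on $[0,1]$ and $\int|\varphi''|\le1$. Two integrations by parts give
\[
(-1)^j\int_{x_j}^\infty g\varphi\ge\frac{\varphi(x_j)}R-\frac1{R^2}\ge\frac1{5R}.
\]
Since $\E_\gamma g=0$, we get $\ip fg_\gamma\ge2K/(5R)=4\eps$.

Let $p$ have degree $n\le R^2/20$. We may assume that $\E_\gamma|f-p|\le1$. Hypercontractivity and H\"older's inequality then give $\|p\|_\gamma\le3^n\,\E_\gamma|p|\le2\cdot3^n$. Also,
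\[
\sum_{j\le n}\ip g{H_j}_\gamma^2\le e^{-R^2}\sum_{j\le n}\frac{R^{2j}}{j!}\le2^ne^{-R^2/2}.
\]
Thus $|\ip pg_\gamma|\le2(3\sqrt2)^ne^{-R^2/4}\le2e^{-R^2/6}\le1/(10R)\le\eps$. It follows that $\E_\gamma|f-p|\ge\ip{f-p}g_\gamma\ge3\eps$.
\end{proof}

\end{document}
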